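\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\normalfont(\roman*)}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sol}{Sol}
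\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cvar}{CVaR}

\title{Linearly Convergent Block-Activated Decomposition for\\
Multi-Stage Stochastic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\`ui recently solved monotone multi-stage stochastic variational
inequalities by an algorithm that activates user-chosen scenarios and
calls the resolvent of the cost and the projector onto the constraint
separately. We construct an algorithm with these features whose
residual decreases linearly on every solvable instance, with no strong
monotonicity, continuity, or error bound. With $N$ stages, $m$
scenarios, and $d$ variables per scenario, relative accuracy $\eps$ is
reached in $(d+\ln m+1)^{O(N)}\ln(1/\eps)$ sweeps through the
scenarios, whatever the activation schedule. We also prove that the
exponent of $d$ must grow linearly with $N$, even for polyhedral
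feasibility problems. An application to conditional value-at-risk
minimization is given.
\end{abstract}

\section{Introduction}

This paper concerns the speed at which scenario decomposition can solve
the stochastic variational inequalities of Rockafellar and Wets
\cite{RW17}. We adopt the setting of \cite{Bui}, which goes back to
\cite{RW91}.

\begin{model}\label{m:1}
Let $\Xi$ be a set of $m$ scenarios $\xi=(\xi_{[1]},\dots,\xi_{[N]})$
with probabilities $\pi(\xi)>0$, and let $d=d_1+\dots+d_N$, where each
$d_k\geq1$. A \emph{policy} is a map
$x=(x_{[1]},\dots,x_{[N]})\colon\Xi\to\RR^{d_1}\times\dots\times\RR^{d_N}$.
Policies form a Euclidean space $\HH$ under
$\scal{x}{y}=\sum_{\xi}\pi(\xi)\scal{x(\xi)}{y(\xi)}$. A \emph{node of
stage $k$} is a class of scenarios that share
$(\xi_{[1]},\dots,\xi_{[k-1]})$. Its children are the nodes of stage
$k+1$ that it contains. The nonanticipativity subspace $\VV$ consists
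of the policies $x$ such that each $x_{[k]}$ is constant on each node
of stage $k$.
\end{model}

\begin{problem}\label{prob:1}
In Model~\ref{m:1}, attach to every $\xi\in\Xi$ a maximally monotone
operator $A(\xi,\cdot)$ on $\RR^d$ and a nonempty closed convex set
$C(\xi)\subset\RR^d$. Assuming that one exists, find
$(x,v^*)\in\VV\times\VV^\perp$ such that
\[
(\forall\xi\in\Xi)\quad -v^*(\xi)\in A(\xi,x(\xi))+N_{C(\xi)}x(\xi).
\]
\end{problem}

Let $\mathcal A$ be the operator on $\HH$ that acts as $A(\xi,\cdot)$
in scenario $\xi$, and let $\CC=\prod_\xi C(\xi)$. We measure the
quality of $(x,v^*)\in\VV\times\VV^\perp$ by the residual
\begin{equation}\label{e:res}
\rho(x,v^*)=\inf\bigl\{\|x-a\|+\|x-b\|+\|a^*+b^*+v^*\|\;\big|\;
a^*\in\mathcal Aa,\ b^*\in N_{\CC}b\bigr\}.
\end{equation}
The main theorem of \cite{Bui} provides an algorithm for
Problem~\ref{prob:1} with three features.
\begin{enumerate}[label={\bfseries G\arabic*}]
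\item Iteration $n$ processes only a set $\Xi_n$ of scenarios selected
by the user, subject to $\Xi_0=\Xi$ and
\begin{equation}\label{e:T}
(\exists\,T\in\NN)(\forall n\in\NN)\quad
\Xi_n\cup\dots\cup\Xi_{n+T}=\Xi.
\end{equation}
\item Processing $\xi$ takes one resolvent of $A(\xi,\cdot)$ and one
projection onto $C(\xi)$.
\item The iterates lie in $\VV\times\VV^\perp$ and converge to a
solution.
\end{enumerate}
That theorem gives no rate. We count time in \emph{sweeps}: a sweep
ends, and the next one begins, as soon as every scenario has been
activated during it. Known bounds on the number of sweeps have one of
two weaknesses.
\begin{enumerate}[label={\bfseries F\arabic*}]
\item Splitting methods converge linearly only under regularity
assumptions, and their rate then depends on the instance.
\item Cutting-plane methods converge linearly without regularity, but
their bounds are proportional to $\dim\VV$, which is typically of
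order $md$.
\end{enumerate}
Our goal is to keep \textbf{G1}--\textbf{G3} and add the following.
\begin{enumerate}[label={\bfseries G\arabic*},start=4]
\item On every instance and for every schedule, the residual decreases
linearly in the number of sweeps. The rate is independent of the
operators, the sets, and the probabilities, and it involves $m$ only
through $\ln m$.
\end{enumerate}
We know of no earlier method with \textbf{G4}, even under full
activation.

Section~\ref{sec:2} reviews earlier work and outlines the construction.
Section~\ref{sec:3} contains the algorithm and the main theorem, and
Section~\ref{sec:4} applies them to risk-averse optimization.
Section~\ref{sec:5} shows that exponential dependence on $N$ is
unavoidable.

\section{Related work and our approach}\label{sec:2}

A sharper analysis of the existing algorithms cannot give \textbf{G4}.

\begin{example}
Let $m=N=d=1$, $A\mathsf x=\mathsf x^3$, and $C=\RR$. With unit
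parameters, progressive hedging \cite{RS} and the algorithm of
\cite{Bui} (with its subspace $U=\{0\}$) both reduce to
$x_{n+1}+x_{n+1}^3=x_n$. If $x_0>0$, then $x_n\sim(2n)^{-1/2}$ and
$\rho(x_n,0)\sim(2n)^{-3/2}$.
\end{example}

\begin{remark}[splitting methods]
The methods of \cite{Bui,EWW} derive from projective splitting
\cite{CE}, for which \cite{JE} gives sublinear rates, and linear ones
under strong monotonicity and cocoercivity. Halpern's iteration gives
an $O(1/n)$ residual for nonexpansive maps \cite{Lieder}. Progressive
hedging and its variants converge linearly on affine problems with
polyhedral constraints \cite{RS} and under metric subregularity
\cite{ZYS}.
\end{remark}

\begin{remark}[cutting planes]\leavevmode
\begin{enumerate}
\item Cutting-plane methods apply to monotone variational inequalities
\cite{Luthi,NOR}, also when the operator is accessed through its
resolvent \cite{SFJ}. In dimension $q$, the best of them use about
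$q\ln(1/\eps)$ evaluations. Here an evaluation is a sweep and
$q\geq\dim\VV$.
\item Dong, Jiang, Lee, Padmanabhan, and Ye \cite{Dong} minimize a sum
of $m$ Lipschitzian convex functions of $d$ variables each with
$O(md\ln(md/\eps))$ individual subgradients. Their algorithm decides
which function is queried next, so it does not offer \textbf{G1}. By
Remark~\ref{r:last}, no comparable bound holds for user-chosen
schedules.
\item One can run a cutting-plane method at each node, in the spirit of
nested decomposition \cite{Birge}. The costs of the stages then
multiply, which produces the factor $\ln^N(1/\eps)$ instead of a
linear rate.
\end{enumerate}
\end{remark}

We first regularize Problem~\ref{prob:1}, as in the proximal method of
multipliers \cite{Roc76}. We then use nested cutting planes, but only
at a fixed precision, independent of $\eps$. Lemma~\ref{l:1} shows
that this suffices when the approximate solutions fill a cube that is
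not too small, however large the operator is elsewhere. It builds on
the accuracy certificates of \cite{NOR}, which were used for
decomposition in \cite{CJN}. The main step is Lemma~\ref{l:2}, which
restores this property by a change of variables. Repeated rounding of
shrinking convex sets is a classical idea; see, e.g., \cite{GLS,KV}.
The difficulty here is that the set may have dimension of order $md$,
while the rounding must take a number of sweeps polylogarithmic in $m$
and must preserve the scenario structure.

\section{Solving Problem~\ref{prob:1}}\label{sec:3}

Our notation follows \cite{BC}; in particular,
$J_M=(\mathrm{Id}+M)^{-1}$. On $\VV\oplus\HH\oplus\HH$, define
\[
\mathcal M\colon(x,a^*,b^*)\mapsto
\{\proj_{\VV}(a^*+b^*)\}\times(\mathcal A^{-1}a^*-x)
\times(N_{\CC}^{-1}b^*-x).
\]
This is the sum of a maximally monotone operator and a skew linear one,
so it is maximally monotone. The solutions to Problem~\ref{prob:1} are
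the pairs $(x,-a^*-b^*)$ such that $0\in\mathcal M(x,a^*,b^*)$. Let
$\bar z=(\bar x,\bar a^*,\bar b^*)$ be the zero of $\mathcal M$ of
minimal norm, and set
\[
\bar v^*=-\bar a^*-\bar b^*,\qquad R=\|\bar z\|,\qquad
\ell=d^2+\ln m,\qquad \Lambda=2^{24d^2}m.
\]
For $\eta\in\left]0,1\right[$, define
\[
F_\eta(\xi,\mathsf x)=\frac{\mathsf x-J_{\eta A(\xi,\cdot)}\mathsf x}{\eta}
+\frac{\mathsf x-\proj_{C(\xi)}\mathsf x}{\eta}+\eta\mathsf x,\qquad
G_\eta\colon\VV\to\VV\colon w\mapsto\proj_{\VV}F_\eta(\cdot,w(\cdot)).
\]
Each fraction is monotone and $\eta^{-1}$-Lipschitzian. Hence $G_\eta$
is $\eta$-strongly monotone and $3\eta^{-1}$-Lipschitzian, and it has a
unique zero $w_\eta$. Proposition~\ref{p:1} below constructs a
deterministic procedure $\mathsf{Solve}(\eta)$ that approximates
$w_\eta$. It issues trial policies $w\in\VV$ one at a time, receives
$F_\eta(\cdot,w(\cdot))$ for each, and eventually stops.

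\begin{theorem}\label{t:1}
In the setting of Problem~\ref{prob:1}, let $(\Xi_n)_{n\in\NN}$ be
subsets of $\Xi$ such that each scenario lies in infinitely many of
them. Set $x_0=v_0^*=0$, $\eta=1/\Lambda$, and $\Delta=\varnothing$,
and let $w$ be the first trial policy of $\mathsf{Solve}(\eta)$.
Iterate
\begin{equation}\label{e:algo}
\begin{array}{l}
\text{for }n=0,1,\dots\\
\left\lfloor\begin{array}{l}
\text{for each }\xi\in\Xi_n\smallsetminus\Delta\\
\left\lfloor\begin{array}{ll}
a(\xi)=J_{\eta A(\xi,\cdot)}w(\xi);&a^*(\xi)=(w(\xi)-a(\xi))/\eta\\
b(\xi)=\proj_{C(\xi)}w(\xi);&b^*(\xi)=(w(\xi)-b(\xi))/\eta
\end{array}\right.\\
\Delta\leftarrow\Delta\cup\Xi_n;\quad
(x_{n+1},v_{n+1}^*)\leftarrow(x_n,v_n^*)\\
\text{if }\Delta=\Xi\\
\left\lfloor\begin{array}{l}
\Delta\leftarrow\varnothing;\quad
\text{pass $a^*+b^*+\eta w$ to $\mathsf{Solve}(\eta)$}\\
\text{if $\mathsf{Solve}(\eta)$ stops}\\
\left\lfloor\begin{array}{l}
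(x_{n+1},v_{n+1}^*)\leftarrow\bigl(w,-\proj_{\VV^\perp}(a^*+b^*)\bigr)\\
\eta\leftarrow\eta^2;\quad\text{start $\mathsf{Solve}(\eta)$}
\end{array}\right.\\
w\leftarrow\text{the next trial policy.}
\end{array}\right.
\end{array}\right.
\end{array}
\end{equation}
Let $\nu_n$ be the number of sweeps completed before iteration $n$.
There is a universal constant $\kappa$ such that, with
\[
\Theta=d\prod_{k=1}^N(\kappa\,d_k\,\ell),
\]
the following hold:
\begin{enumerate}
\item\label{t:1i} $(x_n,v_n^*)_{n\in\NN}$ lies in $\VV\times\VV^\perp$
and converges to the solution $(\bar x,\bar v^*)$.
\item\label{t:1ii} If $\nu_n\geq\ell\Theta$, then
$\rho(x_n,v_n^*)\leq5R\exp(-\nu_n/\Theta)$. Under \eqref{e:T},
$\nu_n\geq\lfloor n/(T+1)\rfloor$.
\item\label{t:1iii} If the sets $C(\xi)$ and the graphs of the
operators $A(\xi,\cdot)$ are semialgebraic, then
$\|x_n-\bar x\|+\|v_n^*-\bar v^*\|=O(\exp(-\beta\nu_n/\Theta))$ for
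some $\beta>0$ that depends on the instance.
\end{enumerate}
\end{theorem}

The construction of $\mathsf{Solve}(\eta)$ requires some terminology.
Give each node of stage $k$ a chain of $d_k$ \emph{indices}, one per
coordinate of its decision, and attach the chains of its children below
its last index. The indices form a rooted tree $I$ with at most $m$
leaves. Each scenario $\xi$ determines a root-to-leaf path of $d$
indices, and $P_\xi\colon\RR^I\to\RR^d$ denotes restriction to this
path. The set $D_i$ consists of $i$ and its descendants. A \emph{tree
operator} on $\RR^I$ is a map
\[
G=\sum_{\xi\in\Xi}P_\xi^\top\circ F_\xi\circ P_\xi,\qquad
\text{each $F_\xi$ being continuous and monotone.}
\]
A sweep at $x\in\RR^I$ reveals all the vectors $F_\xi(P_\xi x)$. Tree
operators on $\RR^{D_i}$ are defined likewise, using the scenarios
whose paths contain $i$. Disjoint subtrees involve disjoint sets of
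scenarios, so procedures running on them can share their sweeps.

An affine bijection $\Phi\colon u\mapsto c+Hu$ of $\RR^I$ is
\emph{triangular} if, for every $i$, column $i$ of $H$ is supported on
$D_i$. In this case $P_\xi H=H_\xi P_\xi$ for some matrices $H_\xi$.
Hence $G^\Phi=H^\top\circ G\circ\Phi$ is a tree operator, a sweep for
$G^\Phi$ costs one sweep for $G$, and
\begin{equation}\label{e:inv}
\scal{G^\Phi u'}{u-u'}=\scal{G\Phi u'}{\Phi u-\Phi u'}.
\end{equation}
We write $\BB$ for the unit ball of $\|\cdot\|_\infty$ in any
dimension. A \emph{cube of radius $r$} is a translate of $r\BB$. For a
box $Q$, that is, a product of nondegenerate compact intervals, set
\[
\Sol(G,Q,\eps)=\Bigl\{x\in Q\;\Big|\;
\max_{x'\in Q}\scal{Gx'}{x-x'}\leq\eps\Bigr\}.
\]
The maximum is a convex function of $x$, so this set is convex. The
constants $\kappa_0,\kappa_1,\kappa_2\geq1$ below are universal.

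\begin{fact}[\cite{Grunbaum,Vaidya}]\label{f:1}
Let $q\geq1$ be an integer and let $\delta\in\left]0,1/2\right]$. There
exist $K\leq\kappa_0q\ln(q/\delta)$ and a deterministic rule with the
following property. For $j=1,\dots,K$, the rule selects
$y_j\in\BB\subset\RR^q$ and then receives an arbitrary $g_j\in\RR^q$.
At the end, the set
$\{y\in\BB\mid\min_j\scal{g_j}{y_j-y}>0\}$ contains no cube of radius
$\delta$.
\end{fact}

Selecting the centroid of the current set is such a rule, because each
cut removes at least a fraction $1/e$ of the volume \cite{Grunbaum}.
Vaidya's method \cite{Vaidya} is a polynomial-time alternative.

\begin{lemma}\label{l:1}
Let $G$ be a tree operator on $\RR^{D_i}$, let $Q$ be a box, and let
$\eps>0$. Suppose that $\Sol(G,Q,33\eps)$ contains a translate of
$\Lambda^{-4}Q$, whose position need not be known. Then a point of
$\Sol(G,Q,\eps)$ can be computed in at most
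$\Sigma=\prod_{k=1}^N(\kappa_1d_k\ell)$ sweeps.
\end{lemma}

\begin{proof}
By \eqref{e:inv}, a diagonal change of variables reduces the claim to
the case $Q=\BB$. Set $r=\Lambda^{-4}/2$ and $\delta=r^2/264$.

\emph{Step 1: weights.} After any run of the rule of Fact~\ref{f:1},
there is a probability vector $\lambda$ such that
\begin{equation}\label{e:cert}
(\forall y\in\BB)\quad\sum_j\lambda_j\scal{g_j}{y_j-y}
\leq2\delta\sum_j\lambda_j\|g_j\|_1.
\end{equation}
This is clear if some $g_j$ vanishes. Otherwise, set
$\hat g_j=g_j/\|g_j\|_1$. For $y\in\BB$, the cube
$(1-\delta)y+\delta\BB\subset\BB$ contains a point $y'$ such that
$\scal{\hat g_j}{y_j-y'}\leq0$ for some $j$. Thus
$\min_j\scal{\hat g_j}{y_j-y}\leq2\delta$. The minimax theorem gives a
probability vector $\hat\lambda$ with
$\sum_j\hat\lambda_j\scal{\hat g_j}{y_j-y}\leq2\delta$ on $\BB$, and
we take $\lambda_j$ proportional to $\hat\lambda_j/\|g_j\|_1$. These
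weights are found by linear programming.

\emph{Step 2: recursion.} For a node $\omega$ whose chain meets $D_i$,
the subscript $\omega$ selects its coordinates in $D_i$. A call to
$\omega$ is made with the decisions of its ancestors fixed. It returns
a finitely supported probability distribution on the decisions of
$\omega$ and its descendants. These distributions only record weights,
and nothing is sampled. We denote means with respect to them by $\MM$.

A call runs the rule of Fact~\ref{f:1} on the coordinates of $\omega$.
At step $j$, it fixes them at $y_j$ and calls all children of $\omega$
simultaneously or, at stage $N$, performs a sweep. Let $X^j$ consist of
the fixed decisions, of $y_j$, and of independent vectors distributed
as the outputs of the children. The rule is given
$g_j=\MM\,(GX^j)_\omega$. This vector is available: it is a sum over
the scenarios $\xi\in\omega$, and each such $F_\xi$ has been evaluated
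at every possible value of $P_\xi X^j$. The call returns the mixture
of the laws of the $X^j$ with the weights \eqref{e:cert}. Since
$\ln(d/\delta)=O(\ell)$, a call to the top node takes at most $\Sigma$
sweeps.

\emph{Step 3: estimate.} Let $X$ follow the output of the top node. It
is generated by drawing one step at each node, from the top down. Let
$g_\omega$ be the vector $g_j$ of the step drawn at $\omega$. Given the
draws at $\omega$ and its ancestors, $X_\omega$ is determined and
$g_\omega$ is the conditional mean of $(GX)_\omega$. Set
$W=\sum_\omega\MM\|g_\omega\|_1$. Applying \eqref{e:cert} at each node,
conditionally on the draws of its ancestors, we obtain
\begin{equation}\label{e:reg}
(\forall x\in\BB)\quad\MM\scal{GX}{X-x}
=\sum_\omega\MM\scal{g_\omega}{X_\omega-x_\omega}\leq2\delta W.
\end{equation}
It remains to bound $W$. Let $o+2r\BB\subset\Sol(G,\BB,33\eps)$ and set
$Y=o+r(\sign g_\omega)_\omega$, signs being taken coordinatewise. Since
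$Y+r\BB\subset\Sol(G,\BB,33\eps)$, we have $r\|GY\|_1\leq33\eps$. By
monotonicity,
\[
\scal{GX}{X-Y}\geq\scal{GY}{X-Y}\geq-66\eps/r.
\]
Conditioning as above and using \eqref{e:reg}, we get
\[
rW=\MM\scal{GX}{Y-o}=\MM\scal{GX}{X-o}-\MM\scal{GX}{X-Y}
\leq2\delta W+66\eps/r.
\]
As $2\delta\leq r/2$, this gives $W\leq132\eps/r^2$, that is,
$2\delta W\leq\eps$. Monotonicity and \eqref{e:reg} now yield
$\scal{Gx}{\MM X-x}\leq\eps$ for every $x\in\BB$. Hence
$\MM X\in\Sol(G,\BB,\eps)$.
\end{proof}

The next lemma enlarges the cube by a factor $\Lambda^2$ while
enlarging the tolerance only by a factor $\Lambda$.

\begin{lemma}\label{l:2}
Let $G$ be a tree operator on $\RR^I$, let $\eps>0$ be given, and
suppose that $\Sol(G,\BB,\eps)$ contains a cube of radius
$\Lambda^{-3}$. In at most $\kappa_2d\ell\Sigma$ sweeps, one can
compute a triangular map $\Phi$ such that the following hold:
\begin{enumerate}
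\item\label{l:2i} $\Sol(G,\BB,\eps)\subset\Phi(\BB)$.
\item\label{l:2ii} $\Sol(G^\Phi,\BB,\Lambda\eps)$ contains a cube of
radius $\Lambda^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Leaves of $I$ have height $1$ and the root has height $d$. From the
root down, we compute for each index $i$ a number $c_i$ and a vector
$h^i\in\RR^{D_i}$. Indices of equal height are treated simultaneously.

Let $i$ have height $t$, and freeze the coordinate of each strict
ancestor $i'$ of $i$ at $c_{i'}$. The components of $G$ in $D_i$ then
depend only on the coordinates in $D_i$, and they form a tree operator
$G^i$ on $\RR^{D_i}$. Set $\eps_i=33^{d-t}\eps$ and
$S_i=\Sol(G^i,\BB,\eps_i)$. We maintain the property
\begin{equation}\label{e:fat}
S_i\text{ contains a cube of radius }9^{t-d}\Lambda^{-3}.
\end{equation}
It holds at the root, and the radius is always at least $\Lambda^{-4}$.

\emph{Step 1: the range of coordinate $i$.} For an interval
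$U\subset[-1,1]$ of length $|U|$, let $Q_U=\{x\in\BB\mid x_i\in U\}$.
We start from $U=[-1,1]$ and keep $S_i\subset Q_U$. Set
$\sigma=32\eps_i/|U|$ and let $\mathsf e_i$ be the $i$th unit vector.
Then $S_i\subset\Sol(G^i\mp\sigma\mathsf e_i,Q_U,33\eps_i)$. By
\eqref{e:fat}, Lemma~\ref{l:1} therefore provides two points
\[
p^\pm\in\Sol(G^i\mp\sigma\mathsf e_i,Q_U,\eps_i).
\]
Let $x\in S_i$ and $x'=(x+p^+)/2$. Since $p^+-x'=-(x-x')$,
\[
\eps_i\geq\scal{G^ix'-\sigma\mathsf e_i}{p^+-x'}
\geq-\eps_i+\sigma(x_i-p_i^+)/2.
\]
Thus $x_i\leq p_i^++|U|/8$, and likewise $x_i\geq p_i^--|U|/8$. If
$p_i^+-p_i^-\geq|U|/4$, we stop. Otherwise, we intersect $U$ with
$[p_i^--|U|/8,\,p_i^++|U|/8]$, which at least halves its length, and we
repeat. By \eqref{e:fat}, there are at most $1+4\log_2\Lambda$ passes.
Summing over the $d$ heights gives the stated number of sweeps.

With the final $U$ and $p^\pm$, define
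\[
p=\frac{p^++p^-}{2},\qquad h^i=\frac{p^+-p^-}{2},\qquad c_i=p_i,\qquad
S_i'=\Sol(G^i,Q_U,33\eps_i).
\]
Then $h_i^i\geq|U|/8>0$, and $S_i'$ contains $S_i$ and the segment
$[p^-,p^+]$.

\emph{Step 2: passing to the children.} Let $j$ range over the children
of the index $i$. Testing with points $x'$ that differ from $x$ only on
$D_j$ shows that
\begin{equation}\label{e:fiber}
\{x\in S_i'\mid x_i=c_i\}\subset\{c_i\}\times\prod_jS_j.
\end{equation}
For $x\in S_i'$, set $\alpha(x)=(x_i-c_i)/h_i^i\in[-8,8]$ and
\[
\Pi x=\frac19\,x+\frac89\Bigl(p-\frac{\alpha(x)}{8}h^i\Bigr).
\]
By convexity, $\Pi x\in S_i'$, and $(\Pi x)_i=c_i$. On a slice of the
cube \eqref{e:fat} where $x_i$ is constant, $\Pi$ is a homothety of
ratio $1/9$. Hence \eqref{e:fiber} yields \eqref{e:fat} for every
child, and the construction can continue.

Once it is complete, the family $(h^j)_{j\in D_i}$, extended by zeros,
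is triangular with nonzero diagonal. It is thus a basis of
$\RR^{D_i}$. Let $|\cdot|_h$ be the supremum norm in this basis, whose
dual norm is $|g|_*=\sum_{j\in D_i}|\scal{g}{h^j}|$. We write $c$ for
$(c_j)_{j\in D_i}$.

\emph{Step 3: outer bound.} We claim that
\begin{equation}\label{e:outer}
(\forall x\in S_i')\quad|x-c|_h\leq17^t.
\end{equation}
Indeed, $x-c=9(\Pi x-c)-8(p-c)+\alpha(x)h^i$. The vectors $\Pi x-c$ and
$p-c$ lie in the span of $(h^j)_{j\in D_i\smallsetminus\{i\}}$. They
vanish if $t=1$. If $t>1$, their norms are at most $17^{t-1}$, by
\eqref{e:fiber} and induction on $t$. As $|\alpha(x)|\leq8$, the claim
follows.

\emph{Step 4: inner bound.} Set $L=17^d$ and $\bar\eps=33^d\eps$, and
let $m_i$ be the number of leaves in $D_i$. We show by induction on $t$
that there is a $|\cdot|_h$-ball $B_i\subset\BB$ of radius $4^{-t}$
such that
\begin{equation}\label{e:inner}
(\forall x\in B_i)\quad|x-c|_h\leq17^t\quad\text{and}\quad
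|G^ix|_*\leq2^{13dt}m_i\bar\eps.
\end{equation}
Let $B=\{c_i\}\times\prod_jB_j\subset Q_U$, the product being over the
children of $i$; this is a single point if $t=1$. Set
$\Gamma=2^{13d(t-1)}m_i\bar\eps\geq\bar\eps$ and take $x\in B$. By the
induction hypothesis,
\[
\sum_{j\in D_i\smallsetminus\{i\}}|\scal{G^ix}{h^j}|\leq\Gamma.
\]
The vector $p-x$ has no component along $h^i$ and $|p-x|_h\leq2L$, so
$|\scal{G^ix}{p-x}|\leq2L\Gamma$. Since $p^\pm\in S_i'$, we also have
$\scal{G^ix}{p\pm h^i-x}\leq\bar\eps$. Therefore
$|\scal{G^ix}{h^i}|\leq\bar\eps+2L\Gamma$, and
$|G^ix|_*\leq3L\Gamma$.

Now let $E=\frac12B+\frac12[p^-,p^+]\subset Q_U$. All its points are
within distance $17^t$ of $c$. For $x'\in E$ and $x\in B$, monotonicity
gives
\[
\scal{G^ix'}{x-x'}\leq\scal{G^ix}{x-x'}\leq6L^2\Gamma.
\]
For $x\in[p^-,p^+]$, the left-hand side is at most $\bar\eps$. Being
affine in $x$, it is thus at most $6L^2\Gamma$ for every $x\in E$. The
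set $E$ contains a $|\cdot|_h$-ball of radius $2\cdot4^{-t}$. On the
concentric ball $B_i$ of radius $4^{-t}$, we obtain
$|G^ix'|_*\leq6\cdot4^tL^2\Gamma\leq2^{13d}\Gamma$. This proves
\eqref{e:inner}.

\emph{Step 5: conclusion.} Define $\Phi u=c+L\sum_{i\in I}u_ih^i$, and
now let $i$ be the root. Item~\ref{l:2i} follows from \eqref{e:outer}.
The set $\Phi^{-1}(B_i)\subset\BB$ is a cube of radius
$68^{-d}\geq\Lambda^{-1}$. For $u$ in this cube and $u'\in\BB$, we
derive from \eqref{e:inv}, monotonicity, and \eqref{e:inner} that
\[
\scal{G^\Phi u'}{u-u'}\leq\scal{G\Phi u}{\Phi u-\Phi u'}
\leq2\cdot17^d\cdot2^{13d^2}\cdot33^d\,m\eps\leq\Lambda\eps.
\]
This is \ref{l:2ii}.
\end{proof}

\begin{proposition}\label{p:1}
Let $j\in\NN$ and $\eta=\Lambda^{-2^j}$, and set
$P=\kappa_2d\ell\Sigma$. There is a deterministic procedure
$\mathsf{Solve}(\eta)$ that stops after at most $14\cdot2^jP$ sweeps
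and whose last trial policy $w$ satisfies
$\|w-w_\eta\|\leq\eta^2\|w_\eta\|/3$.
\end{proposition}

\begin{proof}
Multiplying the decision at each node by the square root of the
probability of that node identifies $\VV$ isometrically with $\RR^I$,
and it turns $G_\eta$ into a tree operator. A first sweep gives
$\varrho=\|G_\eta0\|/\eta$, which satisfies
$\|w_\eta\|\leq\varrho\leq3\|w_\eta\|/\eta^2$. If $\varrho=0$, we stop.
Otherwise, set $\eps_s=12md\varrho^2\Lambda^{-s}/\eta$. We construct
triangular maps $\Phi_s$ such that
\begin{equation}\label{e:phase}
w_\eta\in\Phi_s(\BB)\quad\text{and}\quad
\Sol(G_\eta^{\Phi_s},\BB,\eps_s)\text{ contains a cube of radius }
\Lambda^{-3}.
\end{equation}
Take $\Phi_0=\varrho\,\mathrm{Id}$. The set $\varrho\BB$ contains
$w_\eta$ and has diameter at most $2\varrho\sqrt{md}$, so the Lipschitz
bound gives $\Sol(G_\eta^{\Phi_0},\BB,\eps_0)=\BB$.

Given $\Phi_s$, apply Lemma~\ref{l:2} to $G_\eta^{\Phi_s}$ and
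$\eps_s$, and set $\Phi_{s+1}=\Phi_s\circ\Phi$. By monotonicity,
$\Phi_s^{-1}w_\eta\in\Sol(G_\eta^{\Phi_s},\BB,0)$. Hence
$\bar u=\Phi_{s+1}^{-1}w_\eta$ lies in $\BB$, and thus in
$\Sol(G_\eta^{\Phi_{s+1}},\BB,0)$. Contract the cube of
Lemma~\ref{l:2}\ref{l:2ii} toward $\bar u$ with ratio $\Lambda^{-2}$.
By convexity, the resulting cube lies in
$\Sol(G_\eta^{\Phi_{s+1}},\BB,\eps_s/\Lambda)$. This proves
\eqref{e:phase} for $s+1$.

At $s=11\cdot2^j$, use Lemma~\ref{l:1} to find
$u\in\Sol(G_\eta^{\Phi_s},\BB,\eps_s)$, and perform a last sweep at
$w=\Phi_su$. The point $w'=(w+w_\eta)/2$ lies in $\Phi_s(\BB)$, so
\[
\frac{\eta}{4}\|w-w_\eta\|^2\leq\scal{G_\eta w'}{w'-w_\eta}
=\scal{G_\eta w'}{w-w'}\leq\eps_s=12md\varrho^2\eta^{10}.
\]
Since $3888\,md\,\eta\leq1$, we get
$\|w-w_\eta\|\leq\eta^4\varrho/9\leq\eta^2\|w_\eta\|/3$. The number of
sweeps is at most $2+\Sigma+11\cdot2^jP\leq14\cdot2^jP$.
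\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
Each sweep of \eqref{e:algo} evaluates $F_\eta$ at one trial policy,
and $\nu_n\to+\infty$. For $w\in\VV$, let $z(w)=(w,a^*,b^*)$ be formed
as in \eqref{e:algo}, so that $a^*\in\mathcal A(w-\eta a^*)$ and
$b^*\in N_{\CC}(w-\eta b^*)$. Then $z_\eta=z(w_\eta)$ satisfies
$-\eta z_\eta\in\mathcal Mz_\eta$. Monotonicity gives
$\scal{z_\eta-\bar z}{z_\eta}\leq0$, whence $\|z_\eta\|\leq R$.
Moreover, the Tikhonov curve of a maximally monotone operator with a
zero converges to its zero of minimal norm \cite[Theorem~23.44]{BC}.
Thus $z_\eta\to\bar z$ as $\eta\downarrow0$.

Let $w$ be the last trial policy of $\mathsf{Solve}(\eta)$. Both
$z(\cdot)$ and $G_\eta$ are $3\eta^{-1}$-Lipschitzian, so
Proposition~\ref{p:1} gives
\begin{equation}\label{e:close}
\|z(w)-z_\eta\|\leq\eta R\quad\text{and}\quad\|G_\eta w\|\leq\eta R.
\end{equation}

\ref{t:1i}: The iterates lie in $\VV\times\VV^\perp$ by construction.
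Every call to $\mathsf{Solve}$ ends, so $\eta\to0$, and \eqref{e:close}
yields convergence.

\ref{t:1ii}: With $v^*=-\proj_{\VV^\perp}(a^*+b^*)$, we have
$a^*+b^*+v^*=G_\eta w-\eta w$. Since $\|z(w)\|\leq2R$,
\begin{equation}\label{e:wit}
\|w-a\|+\|w-b\|+\|a^*+b^*+v^*\|
\leq\eta\bigl(\|a^*\|+\|b^*\|+\|w\|\bigr)+\eta R\leq5\eta R.
\end{equation}
Take $\kappa=56\kappa_1\kappa_2$, so that $\ell\Theta\geq56P$. Suppose
that $\nu_n\geq\ell\Theta$ and that exactly $j$ calls have ended before
iteration $n$. Then $j\geq1$ and $\nu_n\leq28\cdot2^jP$. As
$\ln\Lambda\geq\ell$, the pair $(x_n,v_n^*)$ was produced with
\begin{equation}\label{e:eta}
\eta=\Lambda^{-2^{j-1}}\leq\exp\bigl(-\ell\nu_n/(56P)\bigr)
\leq\exp(-\nu_n/\Theta).
\end{equation}
Combine this with \eqref{e:wit}. Under \eqref{e:T}, a sweep lasts at
most $T+1$ iterations.

\ref{t:1iii}: By the Tarski--Seidenberg theorem,
$\eta\mapsto\|z_\eta-\bar z\|$ is semialgebraic. A semialgebraic
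function that tends to $0$ as $\eta\downarrow0$ is $O(\eta^\beta)$ for
some $\beta\in\left]0,1\right]$ \cite[Section~2.6]{BCR}. Now use
\eqref{e:close} and \eqref{e:eta}.
\end{proof}

\begin{remark}
Theorem~\ref{t:1} compares with the main theorem of \cite{Bui} as
follows.
\begin{enumerate}
\item The assumptions on the problem are the same, and the algorithm
needs neither $R$ nor $T$. Condition \eqref{e:T} can be dropped simply
because the trial policy is held fixed during a sweep.
\item For fixed $N$ and $d$, the residual $\eps R$ is reached in
$O((1+\ln m)^N\ln(2m/\eps))$ sweeps. Cutting planes applied directly in
$\VV$ give a bound proportional to $m$.
\item The algorithm is a different one, and the gain is in evaluations
of resolvents and projectors. Coordination is heavier, since each node
solves linear programs of size polynomial in $d$ and $\ln m$. The
resolvent parameter tends to $0$, and the analysis assumes exact
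arithmetic. The constants are large, and we make no claim about running
times in practice.
\end{enumerate}
\end{remark}

\section{Application: Minimizing conditional value-at-risk}\label{sec:4}

\begin{problem}\label{prob:2}
In Model~\ref{m:1}, let $\alpha\in\left]0,1\right[$, let each
$f(\xi,\cdot)\colon\RR^d\to\RR$ be convex, and let each $C(\xi)$ be
closed and convex. Suppose that $\VV$ meets the relative interior of
$\CC$. Assuming that a minimizer exists, minimize over $\VV\cap\CC$ the
function
\[
\varphi(x)=\cvar_\alpha f(\cdot,x(\cdot))=\min_{y\in\RR}\Psi(y,x),
\]
where
$\Psi(y,x)=\sum_\xi\pi(\xi)\bigl(y+(1-\alpha)^{-1}
\max\{f(\xi,x(\xi))-y,0\}\bigr)$.
\end{problem}

Treat $y$ as an additional first-stage decision, and extend $\Psi$ to
scenario-dependent $y$ by the same formula. It is shown in
\cite[Section~4]{Bui} that the operator $\partial\Psi$ and the sets
$\RR\times C(\xi)$ form a solvable instance of Problem~\ref{prob:1},
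whose solutions minimize $\Psi$ over the feasible nonanticipative
pairs. The resolvents are reduced there to univariate equations.

\begin{proposition}
Apply \eqref{e:algo} to this instance, with $d_1+1$ in place of $d_1$.
Let $\boldsymbol x_n=(y_n,x_n)$ be the primal iterates and set
$r_n=\exp(-\nu_n/\Theta)$. Then $(x_n)_{n\in\NN}$ converges to a
solution $\bar x$ to Problem~\ref{prob:2}, and
\[
|\varphi(x_n)-\varphi(\bar x)|+\dist(x_n,\CC)=O(r_n).
\]
\end{proposition}

\begin{proof}
Theorem~\ref{t:1} gives
$\boldsymbol x_n\to\bar{\boldsymbol x}=(\bar y,\bar x)$, where $\bar x$
solves Problem~\ref{prob:2} and
$\Psi(\bar{\boldsymbol x})=\varphi(\bar x)$. It also gives
$\dist(x_n,\CC)=O(r_n)$. Let $a_n,a_n^*,b_n,b_n^*$ be the vectors in
\eqref{e:wit} associated with $\boldsymbol x_n$. They are bounded, and
$\boldsymbol x_n-\bar{\boldsymbol x}$ is orthogonal to $v_n^*$.
Therefore
\begin{align*}
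\Psi(a_n)-\Psi(\bar{\boldsymbol x})
&\leq\scal{a_n-\bar{\boldsymbol x}}{a_n^*}
+\scal{b_n-\bar{\boldsymbol x}}{b_n^*}\\
&=\scal{\boldsymbol x_n-\bar{\boldsymbol x}}{a_n^*+b_n^*+v_n^*}+O(r_n)
=O(r_n).
\end{align*}
As $\Psi$ is Lipschitzian on bounded sets,
$\varphi(x_n)\leq\Psi(\boldsymbol x_n)\leq\varphi(\bar x)+O(r_n)$.
Conversely, for every $y\in\RR$,
\[
\Psi(y,x_n)-\Psi(\bar{\boldsymbol x})
\geq\scal{(y,x_n)-\bar{\boldsymbol x}}{\bar a^*}
=-\scal{(y,x_n)-\bar{\boldsymbol x}}{\bar b^*}
\geq-\|\bar b^*\|\dist(x_n,\CC).
\]
Minimizing over $y$ completes the proof.
\end{proof}

\section{A lower bound on the number of sweeps}\label{sec:5}

A guarantee for all schedules must cover the schedule
$\Xi_n\equiv\Xi$. A \emph{fully activated method} is a deterministic
procedure that knows Model~\ref{m:1} and, at each iteration, evaluates
one resolvent and one projection per scenario. Its queries may depend
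arbitrarily on the answers of earlier iterations, and it ends by
returning a pair in $\VV\times\VV^\perp$.

\begin{theorem}\label{t:2}
For all integers $N\geq2$ and $K\geq2$, there is an instance of
Model~\ref{m:1} with $N$ stages, $d\leq(12NK)^3$, and $m\leq d^{N-1}$
equiprobable scenarios that has the following property. For every fully
activated method that uses fewer than $K^{N-1}$ iterations, there is an
instance of Problem~\ref{prob:1} with $\mathcal A=0$, polyhedral sets
$C(\xi)$, and $R\leq\sqrt d$ on which the output satisfies
$\rho(x,v^*)>d^{-N}$.
\end{theorem}

As in Nemirovski's lower bound for parallel optimization \cite{Nem}, we
hide a chain of keys that can be discovered only one at a time. Each
link of the chain may double an error, so a plain chain would give a
bound only logarithmic in the accuracy. We use the branching of the
tree to keep the amplification bounded.

\begin{proof}
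Choose a prime $p\in[16NK,32NK]$ and set $\gamma=4N/p\leq1/(4K)$. A
\emph{word} is the indicator vector in $\RR^{p^2}$ of the graph of a
polynomial of degree at most $4N$ over $\mathbb F_p$; this code is from
\cite{KS}. There are $p^{4N+1}$ words, each has $p$ ones, and distinct
words share at most $\gamma p$ ones. Let $\mathcal P$,
$\mathcal P_i^1$, and $\mathcal P_i^0$ be the convex cones generated by
all words, by those with $u_i=1$, and by those with $u_i=0$. For a word
$u$, define the linear forms
\[
\mu(y)=\frac1p\sum_iy_i\qquad\text{and}\qquad
e_u(y)=\mu(y)-\frac{\scal{u}{y}}{p}.
\]
Both have norm at most $1$, and $0\leq e_u\leq\mu$ on $\mathcal P$.
Moreover, $e_u(u)=0$, and $e_u(u')\geq1-\gamma$ for every word
$u'\neq u$.

\emph{Step 1: the instances.} For $k<N$, the observation
$\xi_{[k]}=(j_k,i_k)$ ranges over $\{1,\dots,K\}\times\{1,\dots,p^2\}$,
and $\xi_{[N]}$ is constant. The decision of stage $k$ is
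$(y_0^k,\dots,y_K^k)\in(\RR^{p^2})^{K+1}$. Thus
$d=N(K+1)p^2\leq(12NK)^3$ and $m=(Kp^2)^{N-1}\leq d^{N-1}$. Fix a word
$u^0$. Let $C_0(\xi)$ be the polyhedron defined by $y_0^1=u^0$, by
$y_j^k\in\mathcal P$ and $\mu(y_j^k)=\mu(y_0^k)$ for all $j$ and $k$,
and by
\begin{equation}\label{e:link}
y_0^{k+1}\in\mathcal P_{i_k}^1,\qquad
y_{j_k-1}^k-y_0^{k+1}\in\mathcal P_{i_k}^0,\qquad
y_{j_k}^k-y_K^{k+1}\in\mathcal P\qquad(k<N).
\end{equation}
Set $M=K^{N-1}$ and let $u^1,\dots,u^M$ be words. To a node of stage
$k$ we assign the number $t=\sum_{l<k}(j_l-1)K^{N-1-l}$, the
\emph{entry key} $u^t$, and the \emph{exit key} $u^{t+K^{N-k}}$. Its
\emph{defect} is the linear form $e_{u'}(y_K^k)-2e_u(y_0^k)$, where $u$
and $u'$ are its entry and exit keys. Let $t(\xi)$ be the number
assigned to the node $\{\xi\}$ of stage $N$, and let $C(\xi)$ be the
part of $C_0(\xi)$ on which the defect of this node is nonpositive.

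Call the root active. Call the child $(j,i)$ of an active node active
if coordinate $i$ of the entry key of that child equals $1$. At an
active node of stage $k<N$, set $y_j^k=u^{t+jK^{N-1-k}}$. At an active
node of stage $N$, set $y_j^N=u^t$ for $j<K$ and $y_K^N=u^{t+1}$. Set
all other decisions to $0$. This policy lies in $\VV\cap\CC$ and has
entries in $\{0,1\}$. Hence the instance with $\mathcal A=0$ is
solvable and $R\leq\sqrt d$.

\emph{Step 2: an accurate output identifies $u^M$.} Suppose that
$\rho(x,v^*)\leq d^{-N}$. Then each $x(\xi)$ is within
$\sqrt m\,d^{-N}\leq\tau$ of $C(\xi)$, where $\tau=(8K)^{-N}$. We claim
that, at $x$, the defect of every node of stage $k$ is at most
$\phi_k=3(8K)^{N-k}\tau$. This is clear for $k=N$.

Take a node of stage $k<N$ and $j\in\{1,\dots,K\}$. Its children
$(j,i)$ share an entry key $u$ and an exit key $u'$. Choose $i$ with
$u_i=1$. Write $y=y_{j-1}^k$ and $y'=y_j^k$, and let $z$ and $z'$ be
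the variables $y_0^{k+1}$ and $y_K^{k+1}$ of the child $(j,i)$. For
$\xi$ in this child, the constraints of $C_0(\xi)$ give
$\mu(y'-z')=\mu(y-z)=\mu(y)-y_i$. Since $u$ is not a generator of
$\mathcal P_i^0$, it follows from \eqref{e:link} that
\[
e_{u'}(y'-z')\leq\mu(y)-y_i\quad\text{and}\quad
e_u(y-z)\geq(1-\gamma)(\mu(y)-y_i).
\]
Hence, on $C(\xi)$,
\[
e_{u'}(y')-2e_u(y)+(1-2\gamma)(\mu(y)-y_i)\leq e_{u'}(z')-2e_u(z).
\]
The difference of the two sides is a linear form of norm at most $8$.
At $x$, the left-hand side is therefore at most $\phi_{k+1}+8\tau$. The
average of $\mu(y)-y_i$ over the $p$ indices with $u_i=1$ is $e_u(y)$.
Consequently, at $x$,
\[
e_{u'}(y')\leq(1+2\gamma)e_u(y)+\phi_{k+1}+8\tau.
\]
Chain these inequalities over $j=1,\dots,K$. We have
$1\leq(1+2\gamma)^K\leq2$, and $e_u(y_0^k)\geq-\tau$ for every word
$u$. So the defect of the node is at most
$\tau+2K(\phi_{k+1}+8\tau)\leq\phi_k$, as claimed.

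At the root, $e_{u^0}(y_0^1)\leq\tau$ and $\mu(y_K^1)\geq1-\tau$. Thus
\[
\scal{u^M}{y_K^1}/p\geq1-3\tau-\phi_1\geq1-1/(2K)\geq3/4.
\]
On the other hand, for distinct words $u$ and $u'$, we have
$\scal{u+u'}{y_K^1}/p\leq1+\gamma$ on $C_0(\xi)$. At $x$, this quantity
is at most $1+\gamma+2\tau<3/2$. Hence no output has residual at most
$d^{-N}$ for two different values of $u^M$.

\emph{Step 3: the adversary.} All resolvents are the identity, so only
the projections matter. Given a query $\mathsf x$ for scenario $\xi$,
let $z$ be the component $y_0^N$ of $\proj_{C_0(\xi)}\mathsf x$. The
query \emph{exposes} the word $u$ if $\scal{u}{z}/p>\mu(z)/2$. It
exposes at most two words, because three distinct words satisfy
$\scal{u+u'+u''}{\cdot}/p\leq(1+2\gamma)\mu$ on $\mathcal P$. If it
does not expose $u=u^{t(\xi)}$, then $2e_u(z)\geq\mu(z)$, so the defect
of $\{\xi\}$ at $\proj_{C_0(\xi)}\mathsf x$ is nonpositive. In that
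case $\proj_{C(\xi)}\mathsf x=\proj_{C_0(\xi)}\mathsf x$.

We may assume that the method performs exactly $M-1$ iterations. On
receiving the queries of iteration $s\in\{1,\dots,M-1\}$, choose for
$u^s$ a word that no query has exposed so far. This is possible since
$2mM\leq2p^{4N-4}<p^{4N+1}$. Answer with $\proj_{C(\xi)}$ if
$t(\xi)<s$, in which case both keys are already chosen, and with
$\proj_{C_0(\xi)}$ otherwise. In the latter case, $u^{t(\xi)}$ is
chosen at iteration $t(\xi)\geq s$ and is not exposed by the query. All
answers are therefore correct, whatever $u^M$ is. By Step~2, some
choice of $u^M$ makes the residual of the output exceed $d^{-N}$.
\end{proof}

\begin{remark}\label{r:last}\leavevmode
\begin{enumerate}
\item Fix $N$. On the instances of Theorem~\ref{t:2}, accuracy $d^{-N}$
requires $\Omega(d^{(N-1)/3})$ sweeps, while Theorem~\ref{t:1} attains
it in $O(d^{3N+3})$ sweeps. The optimal exponent of $d$ is thus of
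order $N$. We do not know its exact value, nor whether $\ln m$ can be
removed from $\Theta$.
\item One projection yields a subgradient of $\dist(\cdot,C(\xi))$. The
method of \cite{Dong}, applied to the sum of these distances, therefore
solves the same instances with $O(mdN\ln d)$ projections. Full
activation needs at least $mK^{N-1}$. For $N\geq5$, letting the
algorithm select the scenarios thus saves a factor that is unbounded as
$K\to+\infty$.
\end{enumerate}
\end{remark}

\end{document}
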